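\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Bias Bound for Entropy Estimation in Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-nearest neighbor (Kozachenko-Leonenko) entropy estimator is often applied to time series. Young and Dunson showed that its bias decays polynomially in the sample size when the data come from a stationary mixing process with a smooth density. Their proof combines the Stein-Chen method with a separate tail analysis based on thinning the data. We give a short, elementary proof that needs neither. A telescoping sum compares the number of visits to a ball with a binomial variable, and the tail is then controlled by the monotonicity of distribution functions. The proof requires only summable mixing coefficients, and it improves the exponent by a factor of more than $8/3$. We also examine densities that are smooth only inside their support.
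\end{abstract}

\begin{IEEEkeywords}
Bias, entropy estimation, Lindeberg method, mixing, nearest neighbors
\end{IEEEkeywords}

\section{Introduction}
\label{SEC:Intro}
Let $X$ be a random vector in $\mathbb{R}^d$ with density $f$. Its differential entropy is
\begin{equation}
H(f) = -E[\log f(X)].
\end{equation}
Mutual information is a signed sum of such entropies and is a common measure of dependence between time series. One therefore wants to estimate $H(f)$ from observations $X_0,\dots,X_N$ that share the density $f$ but are not independent.

We study the estimator of Kozachenko and Leonenko \cite{KL}. Fix a norm $\|\cdot\|$ on $\mathbb{R}^d$, with unit ball of volume $\nu_d$, and an integer $k\ge1$. Put $\mc N_i=\{0,\dots,N\}\setminus\{i\}$, and let $\rho_i$ be the $k$th smallest of the distances $\|X_j-X_i\|$, $j\in\mc N_i$. With $\Psi$ denoting the digamma function, the estimator is
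\begin{equation}
\hat H_{N+1}=\frac1{N+1}\sum_{i=0}^N\log Y_i,\qquad Y_i=\frac{N\nu_d\rho_i^d}{e^{\Psi(k)}}.
\label{EQ:Estimator}
\end{equation}

For independent, identically distributed (\emph{iid}) data, the bias and variance of \eqref{EQ:Estimator} are analyzed in \cite{DF,BSY,SP,GOV}. For twice differentiable densities that may approach zero, a bias of order $N^{-2/(d+2)}$, up to logarithms, is obtained in \cite{JGH} on a cube and in \cite{ZL} for a truncated estimator under a tail condition. The latter paper also treats heavy tails. For mixing data, Young and Dunson \cite{YD} proved a polynomial bound on the bias, and we know of no other proof of their theorem. The recent work \cite{GHL} bounds nearest neighbor distances from a fixed point under strong mixing, but its authors note that this does not give consistency of \eqref{EQ:Estimator}.

The purpose of this article is to simplify the proof of \cite[Theorem~1]{YD}. That proof conditions on $X_i$, writes the bias as an integral following \cite{DF}, and splits the integral into an interior part and a tail. The interior is handled by the Stein-Chen theorem of \cite{AGG} and two lemmas. The tail takes four more lemmas, in which the sample is thinned and the cases of large and small $f(X_i)$ are treated separately. The resulting cutoff exponents must then be balanced against each other.

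We keep the integral, but apply it to the \emph{unconditional} law of $T=N\nu_d\rho_i^df(X_i)$. On this scale the limiting law does not depend on $X_i$, and almost all of its mass lies below $2\log N$. If the distribution function of $T$ is close to the limit up to that point, then it is already close to $1$ there, and by monotonicity it stays close. So the interior estimate also bounds the tail, and no further use of mixing or smoothness is needed.

The interior estimate is proved directly, by exchanging dependent indicators for independent ones one at a time. This is Lindeberg's method. It was applied to visits to small balls by Chazottes and Collet \cite[Theorem~2.1]{CC}. We combine it with a second telescoping over the past, as in Rio's version of the method for mixing sequences \cite{Rio}, so that no dependence neighborhood has to be chosen.

Section \ref{SEC:Theory} gives the notation and assumptions. Section \ref{SEC:Results} states the theorem and derives it from three lemmas, which are proved in the Appendix. Section \ref{SEC:Example}, which the proof does not use, discusses densities with a boundary.

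\section{Theory}
\label{SEC:Theory}
\subsection{Formulation and Notation}
Let $\{X_i;\,i\in\mathbb{Z}\}$ be a stationary process in $\mathbb{R}^d$ whose marginal law $\mu$ has density $f$. For $\mc J\subset\mathbb{Z}$, let $\mc F_{\mc J}=\sigma(X_j;\,j\in\mc J)$. We write $B(x,t)$ for the closed ball with center $x$ and radius $t$, and $\Bin(n,q)$ for a binomial random variable. Throughout, $N\ge\max\{k,2\}$. The constant $C$ may change from line to line. It depends only on $k$, the norm, $f$, and the constants in the assumptions below.

\subsection{Assumptions}
We work under the following three conditions.
\begin{itemize}
\item[A1] (Regularity) The density $f$ is bounded, and there is a constant $C_f$ such that, whenever $f(x)>0$ and $t>0$,
\begin{equation}
\big|\mu(B(x,t))-f(x)\nu_dt^d\big|\le C_f\,t^{d+2}.
\label{EQ:Ball}
\end{equation}
\item[A2] (Moments) $E\|X_0\|^{d+r}<\infty$ for some $r>0$.
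\item[A3] (Mixing) There is a function $\psi\ge0$ with $L=\sum_{m\ge1}\psi(m)<\infty$ such that
\begin{equation}
\big|P(X_j\in A\mid \mc E)-\mu(A)\big|\le\psi\big(\dist(j,\mc J)\big)\,\mu(A)
\label{EQ:Mixing}
\end{equation}
for all $j\notin\mc J$, all Borel sets $A$, and all events $\mc E\in\mc F_{\mc J}$ of positive probability.
\end{itemize}

Condition (A2) is that of \cite{YD}. So is (A3), except that \cite{YD} requires $\psi(m)\le K/(1+m^{1+\epsilon})$ with $\epsilon>\min\{d,1+\sqrt5\}$, which is stronger than summability.

Condition (A1) is the form in which smoothness is used in \cite{YD}. There $f$ is taken to be $C^{2,\alpha}$ on the closure of its support, and a Taylor expansion is integrated over balls to give \cite[eq.~(13)]{YD}. That inequality gives \eqref{EQ:Ball} for $t\le1$, and boundedness of $f$ gives it for $t>1$. In particular, (A1) holds for every bounded density with bounded second derivatives on $\mathbb{R}^d$, because the linear Taylor term integrates to zero over a ball. Note that \cite{YD} applies the expansion also to balls that leave the support. Section \ref{SEC:Example} shows that this can be replaced by a mild condition on the boundary, and that the theorem is false if it is simply dropped.

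We need one consequence of (A2) and one of (A3). Define
\begin{equation}
s=\frac{d+r}{2d+r},\qquad \kappa=\frac{2s}{d+2}.
\label{EQ:Exponents}
\end{equation}
For $\delta>0$, splitting the integral at the radius $R=\delta^{-1/(2d+r)}$ and using Markov's inequality gives
\begin{equation}
E\min\Big\{1,\frac{\delta}{f(X_0)}\Big\}=\int\min\{f(x),\delta\}\,dx\le\delta\nu_dR^d+P(\|X_0\|>R)\le C\delta^s.
\label{EQ:Small_f}
\end{equation}
Hence $P(f(X_0)\le\delta)\le C\delta^s$. As $f$ is bounded, $\log f(X_0)$ is integrable.

Next, let $i\in\mc J$ and $j\notin\mc J$, and let $B$ be a ball whose center and radius are measurable functions of $X_i$. Then, almost surely,
\begin{equation}
\big|P(X_j\in B\mid\mc F_{\mc J})-\mu(B)\big|\le\psi\big(\dist(j,\mc J)\big)\,\mu(B).
\label{EQ:Mixing_ball}
\end{equation}
For a fixed set in place of $B$ this restates \eqref{EQ:Mixing}. Outside a single null set, a regular conditional law of $X_j$ given $\mc F_{\mc J}$ therefore satisfies it on a countable algebra generating the Borel sets. By the monotone class theorem it satisfies it on all Borel sets at once, including $B$.

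\subsubsection{The Independent Case as a Benchmark}
Let $U$ be the $k$th smallest of $N$ independent uniform variables on $[0,1]$. For \emph{iid} data, $\mu(B(X_i,\rho_i))$ has the law of $U$, which is the usual motivation for \eqref{EQ:Estimator} \cite{KSG,BSY}. The distribution function of $NU$ is
\begin{equation}
G(u)=P\big(\Bin(N,u/N)\ge k\big),\qquad 0\le u\le N,
\label{EQ:G}
\end{equation}
and $G(u)=1$ for $u\ge N$. Since $U$ has the $\mathrm{Beta}(k,N+1-k)$ law, $E[\log U]=\Psi(k)-\Psi(N+1)$. Since also $0<\Psi(N+1)-\log N<1/N$,
\begin{equation}
\big|E[\log(NU)]-\Psi(k)\big|\le 1/N.
\label{EQ:Beta}
\end{equation}

\section{Main results: the bias of \eqref{EQ:Estimator} for time series}
\label{SEC:Results}
The following statement contains \cite[Theorem~1]{YD}.

\begin{theorem}
\label{THM:Main}
Fix $k$, assume (A1), (A2), and (A3), and let $\kappa$ be as in \eqref{EQ:Exponents}. Then
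\begin{equation}
\big|E[\hat H_{N+1}]-H(f)\big|\le\frac{C(\log N)^2}{N^{\kappa}}.
\label{EQ:Main}
\end{equation}
In particular, for any $\epsilon>0$, the bias is $O(N^{-\theta}\log N)$ for every $\theta$ with
\begin{equation}
0<\theta<\min\Big\{\frac{\epsilon}{1+\epsilon},\ \frac sd,\ \frac s2,\ \frac{\epsilon s}{2(d+1)(2+\epsilon)}\Big\}.
\label{EQ:YD_interval}
\end{equation}
\end{theorem}

The range \eqref{EQ:YD_interval} is the interval of \cite{YD}. The exponent $\kappa$ does not depend on the mixing rate. As $r\to\infty$ it tends to $2/(d+2)$, the exponent found for \emph{iid} data in \cite{JGH,ZL}. We do not claim that it is optimal.

\subsection{Integral formulation of the bias}
Fix $i\in\{0,\dots,N\}$; no constant below depends on $i$. Set
\[
T=N\nu_d\rho_i^df(X_i),\qquad F(u)=P(T\le u),\qquad \Delta(u)=|F(u)-G(u)|.
\]
With $u_N=2\log N$, which lies between $1$ and $N$, define
\[
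A_N=\int_0^{u_N}\Delta(u)\frac{du}{u},\qquad B_N=\int_{u_N}^\infty\Delta(u)\frac{du}{u}.
\]
As in \cite{DF}, we use the identity $\log z=\int_0^\infty(\ind_{\{u<z\}}-\ind_{\{u<1\}})\,du/u$. It shows that $E|\log T|\le E|\log(NU)|+A_N+B_N$, which is finite by the lemmas below, and then that
\[
E[\log T]-E[\log(NU)]=\int_0^\infty\big(G(u)-F(u)\big)\frac{du}{u}.
\]
Since $\log Y_i=\log T-\Psi(k)-\log f(X_i)$, it follows from \eqref{EQ:Beta} that
\begin{equation}
\big|E[\log Y_i]-H(f)\big|=\big|E[\log T]-\Psi(k)\big|\le A_N+B_N+\frac1N.
\label{EQ:Bias}
\end{equation}

\subsection{Bounds on the interior term: $A_N$}
\label{SEC:Interior}
The event $\{T\le u\}$ says that a certain ball around $X_i$ contains at least $k$ other observations. The first lemma compares such a count with a binomial one. It is the only step that uses mixing.

\begin{lemma}
\label{LEM:Count}
Assume (A3). Let $B$ be a ball determined by $X_i$, let $p=\mu(B)$, and let $W=\sum_{j\in\mc N_i}\ind_B(X_j)$. For every $q\in[0,1]$, almost surely,
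\[
\big|P(W\ge k\mid X_i)-P(\Bin(N,q)\ge k)\big|\le N|p-q|+2Lp+3L(1+L)Np^2.
\]
\end{lemma}

We apply it with $q=u/N$, bound $|p-q|$ by \eqref{EQ:Ball}, and average over $X_i$ using \eqref{EQ:Small_f}.

\begin{lemma}
\label{LEM:Interior}
Assume (A1), (A2), and (A3). Then $\Delta(u)\le CN^{-\kappa}u^s$ for $0<u\le u_N$. Consequently,
\begin{equation}
A_N+\Delta(u_N)\le CN^{-\kappa}\log N.
\label{EQ:Interior}
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix \ref{APP:Interior}.

\subsection{Bounds on the tail term: $B_N$}
\label{SEC:Tail}
Because $F$ and $G$ are monotone, the tail is controlled by the single value $\Delta(u_N)$.

\begin{lemma}
\label{LEM:Tail}
If $f$ is bounded and (A2) holds, then $B_N\le\big(2\Delta(u_N)+C/N\big)\log N$.
\end{lemma}

The proof is in Appendix \ref{APP:Tail}.

\subsection{Proof of Theorem \ref{THM:Main}}
\begin{proof}
By \eqref{EQ:Interior} and Lemma \ref{LEM:Tail}, the right side of \eqref{EQ:Bias} is at most $CN^{-\kappa}(\log N)^2$. Averaging over $i$ gives \eqref{EQ:Main}. Every $\theta$ in \eqref{EQ:YD_interval} satisfies $\theta<\frac{s}{2(d+1)}\le\frac38\kappa$, which gives the second assertion.
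\end{proof}

\section{Example: Densities with a Boundary}
\label{SEC:Example}
Let $S=\{f>0\}$, and suppose only that $f\in C^{2,\alpha}(\overline S)$, so that $f$ and its first two derivatives are bounded on $S$. Now $f$ may have a kink or a jump at the boundary, as uniform and exponential densities do. Taylor's theorem gives \eqref{EQ:Ball} only for $t<D(x)$, where $D(x)=\dist(x,\mathbb{R}^d\setminus S)$. The proof still works if little mass lies near the boundary, in the sense that
\begin{equation}
P\big(D(X_0)\le\tau\big)\le C\tau^s,\qquad 0<\tau\le1.
\label{EQ:Boundary}
\end{equation}
Under (A2), this holds in each of the following cases.
\begin{itemize}
\item The density is continuous on $\mathbb{R}^d$. The gradient bound gives $f(x)\le CD(x)$, and \eqref{EQ:Small_f} applies.
\item The set $S$ is a bounded Lipschitz domain. The layer $\{x\in S:D(x)\le\tau\}$ has volume at most $C\tau$.
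\item The set $S$ is convex. The part of this layer in $B(0,R)$ has volume at most $C\tau R^{d-1}$, and we take $R=\tau^{-1/(2d+r)}$ as in \eqref{EQ:Small_f}.
\end{itemize}

\begin{proposition}
\label{PROP:Boundary}
If (A1) is replaced by $f\in C^{2,\alpha}(\overline S)$ and \eqref{EQ:Boundary}, then \eqref{EQ:Main} holds with $s/(d+1)$ in place of $\kappa$. The bias is thus still $O(N^{-\theta}\log N)$ for every $\theta$ in \eqref{EQ:YD_interval}.
\end{proposition}

Some condition at the boundary is necessary, even for \emph{iid} data and a density that is constant on its support.

\begin{proposition}
\label{PROP:Counter}
There is an open set $S\subset[0,2]$ such that, for \emph{iid} uniform observations on $S$ and $k=1$, the bias of \eqref{EQ:Estimator} is not $O(N^{-\theta})$ for any $\theta>0$.
\end{proposition}

This is why we read the regularity hypothesis of \cite{YD} as including the ball estimate stated and used there. Both propositions are proved in Appendix \ref{APP:Example}.

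\appendix[Proofs of Lemmas and Propositions]
\subsection{Proofs for Section \ref{SEC:Interior}}
\label{APP:Interior}
\begin{proof} (Lemma \ref{LEM:Count})
List $\mc N_i$ as $j_1<\dots<j_N$. Put $I_m=\ind_B(X_{j_m})$ and $W_m=I_1+\dots+I_m$, with $W_0=0$. For integers $w$, define
\[
g_m(w)=P\big(w+\Bin(N-m,q)\ge k\big),\qquad h_m(w)=g_m(w+1)-g_m(w)\in[0,1].
\]
Then $g_m(W_m)=g_m(W_{m-1})+I_mh_m(W_{m-1})$ and $g_{m-1}=g_m+qh_m$. Subtracting and summing over $m$,
\begin{equation}
\ind_{\{W\ge k\}}-P(\Bin(N,q)\ge k)=g_N(W_N)-g_0(W_0)=\sum_{m=1}^N(I_m-q)\,h_m(W_{m-1}).
\label{EQ:Telescope}
\end{equation}
Replacing each factor $I_m-q$ by $I_m-p$ changes the sum by at most $N|p-q|$. Now telescope again:
\[
h_m(W_{m-1})=h_m(0)+\sum_{l=1}^{m-1}\big[h_m(W_l)-h_m(W_{l-1})\big].
\]
The $l$th bracket has absolute value at most $I_l$ and is $\mc F_{\mc J}$-measurable for $\mc J=\{i,j_1,\dots,j_l\}$. The distance from $j_m$ to this $\mc J$ is either $|j_m-i|$ or $j_m-j_l$. Write $a_m=\psi(|j_m-i|)$. Applying \eqref{EQ:Mixing_ball} to each term, with $\mc J=\{i\}$ for the term $h_m(0)$, gives
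\[
\big|E[(I_m-p)h_m(W_{m-1})\mid X_i]\big|\le a_mp+\sum_{l=1}^{m-1}\big(a_m+\psi(j_m-j_l)\big)\,p\,E[I_l\mid X_i].
\]
Here $E[I_l\mid X_i]\le(1+L)p$, again by \eqref{EQ:Mixing_ball}. Moreover $\sum_ma_m\le2L$, and $\sum_{l<m}\psi(j_m-j_l)\le L$ for each $m$. The sum of the right side over $m$ is therefore at most $2Lp+3L(1+L)Np^2$. Taking the conditional expectation of \eqref{EQ:Telescope} given $X_i$ finishes the proof.
\end{proof}

\begin{proof} (Lemma \ref{LEM:Interior})
Let $q=u/N$, and let $B$ be the ball centered at $X_i$ with volume $q/f(X_i)$; note that $f(X_i)>0$ almost surely. In the notation of Lemma \ref{LEM:Count}, $T\le u$ if and only if $W\ge k$. Put $\eta=N|p-q|$, so that $p\le(u+\eta)/N$. When $\eta\le1$ we have $p+Np^2\le3\eta+2(u+u^2)/N$, and we apply Lemma \ref{LEM:Count}. When $\eta>1$ we bound the difference of the two probabilities by $1$. Taking expectations and recalling \eqref{EQ:G},
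\begin{equation}
\Delta(u)\le C\,E\min\{1,\eta\}+C\,\frac{u+u^2}{N}.
\label{EQ:Delta}
\end{equation}
The last term is at most $CN^{-\kappa}u^s$, because $u\le2\log N$ and $s,\kappa<1$. For the first term, \eqref{EQ:Ball} gives
\begin{equation}
\eta\le CN\Big(\frac{q}{f(X_i)}\Big)^{1+2/d}=C\Big(\frac{\delta}{f(X_i)}\Big)^{1+2/d},\qquad\delta=uN^{-2/(d+2)}.
\label{EQ:Eta}
\end{equation}
Thus $\min\{1,\eta\}\le C\min\{1,\delta/f(X_i)\}$, and \eqref{EQ:Small_f} yields $E\min\{1,\eta\}\le C\delta^s=CN^{-\kappa}u^s$. Finally, \eqref{EQ:Interior} follows from $\int_0^{u_N}u^{s-1}du=u_N^s/s$ and $u_N^s\le2\log N$.
\end{proof}

\subsection{Proof for Section \ref{SEC:Tail}}
\label{APP:Tail}
\begin{proof} (Lemma \ref{LEM:Tail})
By \eqref{EQ:G} and Markov's inequality,
\[
1-G(u_N)\le2^kE\big[2^{-\Bin(N,u_N/N)}\big]=2^k\Big(1-\frac{\log N}{N}\Big)^N\le\frac{2^k}{N}.
\]
Both $1-F$ and $1-G$ are nonnegative and nonincreasing. Hence, for all $u\ge u_N$,
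\[
\Delta(u)\le\max\{1-F(u_N),\,1-G(u_N)\}\le\Delta(u_N)+2^k/N.
\]
The range $u_N\le u\le N^2$ therefore contributes at most $2(\Delta(u_N)+2^k/N)\log N$ to $B_N$.

For any fixed set $\mc J$ of $k$ indices in $\mc N_i$, we have $\rho_i\le\|X_i\|+\sum_{j\in\mc J}\|X_j\|$. So $E[\rho_i^d]\le C$ by (A2), and $E[T]\le CN$ since $f$ is bounded. For $u>N^2$ this gives $\Delta(u)=P(T>u)\le CN/u$, and that range contributes at most $C/N$.
\end{proof}

\subsection{Proofs for Section \ref{SEC:Example}}
\label{APP:Example}
\begin{proof} (Proposition \ref{PROP:Boundary})
The estimate \eqref{EQ:Ball} was used only in \eqref{EQ:Eta}. In the proof of Lemma \ref{LEM:Interior}, put $\tau=q^{1/(d+1)}$. If $\nu_df(X_i)>\tau$, then $B$ has radius less than $\tau$. If also $D(X_i)>\tau$, then \eqref{EQ:Eta} remains valid. By \eqref{EQ:Small_f} and \eqref{EQ:Boundary}, the probability that either condition fails is at most $C\tau^s$. So \eqref{EQ:Delta} gives
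\[
\Delta(u)\le CN^{-\kappa}u^s+C(u/N)^{s/(d+1)},\qquad0<u\le u_N.
\]
Since $s/(d+1)\le\kappa$, the bound \eqref{EQ:Interior} holds with $s/(d+1)$ in place of $\kappa$. The rest of the proof of Theorem \ref{THM:Main} is unchanged.
\end{proof}

\begin{proof} (Proposition \ref{PROP:Counter})
Partition $[0,2)$ into consecutive intervals $Q_m$ of length $2^{1-m}$, $m\ge1$. Cut $Q_m$ into pieces of length $\ell_m=2^{-m^2}$, and let $S$ consist of the interiors of every second piece. Then $S$ has measure $1$, so $f=\ind_S$ and $H(f)=0$. As $\mu(B(X_0,\rho_0))$ has the law of $U$, \eqref{EQ:Beta} gives
\[
E[\hat H_{N+1}]-H(f)\ge E\bigg[\log\frac{2\rho_0}{\mu(B(X_0,\rho_0))}\bigg]-\frac1N.
\]
The logarithm on the right is nonnegative because $f\le1$.

Take $N=1/\ell_m$ with $m\ge2$. With probability $2^{-m}-2\ell_m\ge2^{-m-1}$, the point $X_0$ lies in $Q_m$ at distance at least $2\ell_m$ from its ends. For such $X_0$, the balls of radii $\ell_m$ and $2\ell_m$ have masses $1/N$ and $2/N$. The event $\ell_m<\rho_0\le2\ell_m$ then has conditional probability $(1-1/N)^N-(1-2/N)^N$, which tends to $e^{-1}-e^{-2}>0$. On this event $B(X_0,\rho_0)$ has length at most $4\ell_m$, of which at least $\ell_m$ lies outside $S$, so the logarithm is at least $\log(4/3)$. Hence there is $c>0$ such that, for all large $m$, the bias at $N=2^{m^2}$ is at least $c2^{-m}-1/N=cN^{-1/m}-1/N$.
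\end{proof}

\begin{thebibliography}{99}
\bibitem{KL} L.~F. Kozachenko and N.~N. Leonenko, ``Sample estimate of the entropy of a random vector,'' \emph{Problemy Peredachi Informatsii}, vol.~23, no.~2, pp.~9--16, 1987.

\bibitem{DF} S.~Delattre and N.~Fournier, ``On the Kozachenko-Leonenko entropy estimator,'' \emph{J. Statist. Plann. Inference}, vol.~185, pp.~69--93, 2017.

\bibitem{BSY} T.~B. Berrett, R.~J. Samworth, and M.~Yuan, ``Efficient multivariate entropy estimation via $k$-nearest neighbour distances,'' \emph{Ann. Statist.}, vol.~47, pp.~288--318, 2019.

\bibitem{SP} S.~Singh and B.~P\'oczos, ``Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators,'' arXiv:1606.01554, 2016.

\bibitem{GOV} W.~Gao, S.~Oh, and P.~Viswanath, ``Demystifying fixed $k$-nearest neighbor information estimators,'' arXiv:1604.03006, 2016.

\bibitem{JGH} J.~Jiao, W.~Gao, and Y.~Han, ``The nearest neighbor information estimator is adaptively near minimax rate-optimal,'' arXiv:1711.08824, 2017.

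\bibitem{ZL} P.~Zhao and L.~Lai, ``Analysis of KNN information estimators for smooth distributions,'' arXiv:1810.11571, 2018.

\bibitem{YD} A.~L. Young and D.~B. Dunson, ``Consistent entropy estimation for stationary time series,'' arXiv:1904.05850, 2019.

\bibitem{GHL} Y.~Gao, Y.~Hou, and Z.~Lin, ``Nearest-neighbor radii under dependent sampling,'' arXiv:2605.14343, 2026.

\bibitem{AGG} R.~Arratia, L.~Goldstein, and L.~Gordon, ``Two moments suffice for Poisson approximations: the Chen-Stein method,'' \emph{Ann. Probab.}, vol.~17, pp.~9--25, 1989.

\bibitem{CC} J.-R. Chazottes and P.~Collet, ``Poisson approximation for the number of visits to balls in nonuniformly hyperbolic dynamical systems,'' arXiv:1007.0171, 2010.

\bibitem{Rio} E.~Rio, ``About the Lindeberg method for strongly mixing sequences,'' \emph{ESAIM Probab. Statist.}, vol.~1, pp.~35--61, 1997.

\bibitem{KSG} A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger, ``Estimating mutual information,'' \emph{Phys. Rev. E}, vol.~69, 066138, 2004.
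\end{thebibliography}

\end{document}
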